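# Properly Revising Weighted Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A revision algorithm has to identify a target concept that is a few edit operations away from a given one. Sloan, Szörényi and Turán showed that threshold functions with weights 0 and 1 can be revised with $O(d\log n)$ membership and proper equivalence queries, where $d$ is the number of edits and $n$ the number of variables. We determine how the cost grows when the weights are integers of absolute value at most $W$ and the hypotheses are arbitrary threshold functions. For fixed $d$, and up to polylogarithmic factors, it is $\min\{n,\sqrt W\}$ if variables may be deleted and added, and $\min\{n,W\}$ if weights may also be changed. In particular, a single deletion from a function with polynomially bounded weights can require $n-O(\log n)$ queries. Without membership queries the cost is $\min\{n,W\}$ in both models.

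## 1 Introduction

Theory revision deals with learning when an almost correct description of the target is available at the start. In the query model, a revision algorithm is called *efficient* if its number of queries is polynomial in the number $d$ of errors in that description and polylogarithmic in the number $n$ of variables. Efficient algorithms are known for several classes of DNF, Horn and read-once formulas [4, 5].

Sloan, Szörényi and Turán [12] revised threshold functions with weights 0 and 1 using $O(d\log n)$ queries. Their algorithm is *proper*: every hypothesis is again a threshold function, so it could be installed in place of the faulty one. Threshold units, however, usually have weights. How does the cost of proper revision depend on the size $W$ of these weights? To our knowledge, this dependence has not been studied.

Earlier work suggests that it should be logarithmic. The method of Maass and Turán [10] learns such a function from scratch with $O(n\log(nW))$ proper equivalence queries; this is also the best proper revision bound we are aware of. Combined with the technique of Blum, Hellerstein and Littlestone [3], the method becomes attribute efficient, still with logarithmic dependence on $W$. And if properness is dropped, the halving algorithm [9] revises with $O(d\log(nW))$ queries.

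We show that the dependence is in fact polynomial, and we find its exponent. The table gives the worst-case number of queries for fixed $d$, up to factors polylogarithmic in $nW$.

| Revision operators | Both query types | Equivalence queries only |
|---|---|---|
| additions | $1$ | $\min\{n,W\}$ |
| deletions, with or without additions | $\min\{n,\sqrt W\}$ | $\min\{n,W\}$ |
| deletions, additions and reweightings | $\min\{n,W\}$ | $\min\{n,W\}$ |

The top left entry is a routine consequence of [3, 10]. The main result is the entry $\min\{n,\sqrt W\}$ (Theorems 5 and 10). It implies that, once deletions are allowed, efficient proper revision is possible if and only if $W$ is polylogarithmic in $n$. The upper bounds for both query types are attained in polynomial time. The lower bounds hold for a single edit, for nonnegative weights, and against randomized algorithms whose hypotheses have arbitrary real weights. The dependence on $d$ is polynomial, and we have not tried to optimize it.

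Several ingredients come from earlier work. Lemma 2 is a weighted counterpart of the halving step of [12], and added variables are found as in [3]. The adversary in Lemma 8 is the standard one behind approximate fingerprints and certificates [2, 7, 8]. Functions that fail to be threshold functions only because of a long linear relation among their examples were constructed by Taylor and Zwicker [13] and by Gvozdeva and Slinko [6]. We need such a function that also agrees, at every point, with almost all single deletions of one threshold function of nearly optimal weight. It is built from a chain of doubling maps, a standard device in topology (see, e.g., [11]).

**Organization of paper** Section 2 contains definitions and a tool from convex optimization. The algorithms are in Section 3. Section 4 gives the lower bounds and an open problem. The Appendix works out the smallest case of the main construction.

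## 2 Preliminaries

Instances are identified with subsets of $[n]$, and $w(X)=\sum_{i\in X}w_i$. We write $X+i$ for $X\cup\{i\}$, and $[\,\cdot\,]$ for the truth value of a condition. A *threshold function* is a function $[w(X)\ge t]$ with real weights and threshold. Throughout, $n,W\ge2$, and $\tilde O$ hides factors polylogarithmic in $nW$. Running time is counted in arithmetic operations.

We use the query model of [1]. A membership query returns the value of the target $\psi$ on an instance. An equivalence query EQ proposes a threshold function, with no bound on its weights, and returns either "correct" or a counterexample.

A *boundary pair* $(Y^-,Y^+)$ consists of a negative and a positive instance that differ in one variable, the *pivot*. Given a negative and a positive instance, binary search over the variables on which they differ finds a boundary pair with $O(\log n)$ membership queries.

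Suppose that a convex set in $[-R,R]^r$ is given by a separation oracle and contains a ball of radius $\varepsilon$. Vaidya's algorithm [14] finds a point of the set in polynomial time with $O(r\log(rR/\varepsilon))$ oracle calls. We use this in the following form.

**Proposition 1** *For $r\ge 1$ and $R\ge2$ there are $T=O(r\log(rR))$ and a deterministic polynomial-time procedure* CUT *with the following property.* CUT *proposes points $p_1,p_2,\ldots\in\mathbb R^r$, and after $p_s$ it receives a nonzero vector $c_s\in[-R,R]^r$. After $T$ steps, no $p\in[-R,R]^r$ satisfies $c_s\cdot(p-p_s)\ge1/4$ for all $s\le T$.*

Indeed, for such a $p$ every $c_s$ would separate $p_s$ from the ball of radius $1/(8rR)$ around $p$. We always take $R=2nW$. With $r=n+1$ one obtains the $O(n\log(nW))$ bound mentioned above, which accounts for the term $n$ in the table.

### 2.1 Revision

The initial function is $\varphi=[w(X)\ge t]$ and the target is $\psi=[v(X)\ge\theta]$. The entries of $w$ and $v$ are integers in $[-W,W]$. We may assume that $\theta$ is an integer with $-nW\le\theta\le nW+1$.

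A variable $i$ with $v_i\ne w_i$ is *deleted* if $v_i=0$, *added* if $w_i=0$, and *reweighted* otherwise. As in [12], the threshold may change by any amount in every model. We let $d\ge1$ bound the number of variables with $v_i\neq w_i$.

The deterministic algorithms may assume that $d$ is known. Otherwise one tries $d=1,2,4,\ldots$, and abandons a run when it exceeds its bound or one of its steps fails. The randomized algorithm does not use $d$.

## 3 Revising weighted threshold functions: Algorithms

We begin with REVISEWEIGHTED, which handles deletions and additions. By complementing variables we may assume $w\ge0$. Added variables may still have negative weights.

The algorithm works in *phases*. A phase ends when the target is identified or a revised variable is found. When a deleted variable $i$ is found, we set $w_i:=0$. When an added variable is found, we put it in a set $A$, which is initially empty. Thus there are at most $d+1$ phases.

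Fix a phase. Let $U=\{i:w_i>0\}$, and let $D\subseteq U$ be the set of deleted variables not yet found. Note that $\psi$ is monotone in the variables of $U$. For a power of two $b\le W$, the set $C=\{i:b\le w_i<2b\}$ is called a *layer* of *scale* $b$ if $|C|>32d$. There are at most $L=\lfloor\log_2W\rfloor+1$ layers. Put $\mu_C=w(C)/16$. Then
$$2b\le\mu_C\qquad\text{and}\qquad w(D\cap C)\le2db\le\mu_C. \tag{1}$$
A layer is *wide* if $\mu_C\ge W$, and *narrow* otherwise. A *low witness* for $C$ is a positive instance $Y$ with $w(C\cap Y)<4\mu_C$. A *high witness* is a negative instance $Y$ with $w(C\cap Y)>12\mu_C$.

Let $J_C$ consist of the $d+2$ lightest variables of $C$. The *pool* $P_C$ is initially $C\setminus J_C$, and variables leave it only when they are known not to be deleted. Hence $\Delta_C=w(D\cap P_C)$ is constant during the phase. Let $S$ consist of $A$ and of the variables of $U$ that are in no initial pool. Then $|S|=O(dL)$.

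The algorithm learns the weights in $S$ individually, but only one number, $\Delta_C$, for each pool. It estimates the share of $\Delta_C$ that lies in an instance $X$ by an affine function $q_C(X)$:

- If $C$ is narrow, $q_C(X)=w(P_C\cap X)/w(P_C)$, or $0$ if the pool is empty.
- If $C$ is wide, $q_C\equiv1$ if a high witness for $C$ has been stored in this phase, and $q_C\equiv0$ otherwise.

For a parameter vector $p=((p_i)_{i\in S},(p_C)_C,p_0)$ the hypothesis is $[H_p\ge0]$, where
$$H_p(X)=\sum_{i\in X\cap S}p_i+w(X\setminus S)-\sum_Cp_C\,q_C(X)-p_0 .$$
This is a threshold function. The intended parameters are $p^*=((v_i)_{i\in S},(\Delta_C)_C,\theta-\frac12)$.

A phase is shown as Algorithm 1. The procedures INSPECT and RESOLVE, which shrink the pools, are described in Lemma 3. An iteration of the loop is a *round*. A round is *productive* if some wide layer gets its first high witness, or if the pool of some narrow layer, of scale $b$, loses more than a fraction $\varepsilon_b=1/(8dLb)$ of its weight.

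**Algorithm 1** One phase of REVISEWEIGHTED.

Form the layers, the pools and $S$. Start CUT, let $p$ be its first proposal, and repeat:

1. Ask EQ$([H_p\ge0])$. If the answer is "correct", stop. Otherwise let $X$ be the counterexample.
2. If $\psi(X\cap(U\cup A))\ne\psi(X)$, find an added variable by binary search and end the phase. Otherwise set $X:=X\cap(U\cup A)$.
3. Let $c$ be the gradient of $p\mapsto H_p(X)$ if $X$ is positive, and its negative otherwise.
4. Order $U$ by nondecreasing weight. Let $X_s$ be $X$ with the first $s$ variables of $U$ set to $1-\psi(X)$. Find by binary search the largest $s$ with $\psi(X_s)=\psi(X)$, and put $Y:=X_s$.
5. If $s<|U|$, then $X_s$ and $X_{s+1}$ form a boundary pair with a pivot $j$. Call INSPECT at this pair for every layer with $w_j\le\mu_C$.
6. For every wide layer, store any witness among $X_s$ and (if defined) $X_{s+1}$. If witnesses of both kinds are stored and the pool is nonempty, call RESOLVE.
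7. If Line 5 or 6 found a deleted variable, end the phase.
8. If the round was not productive, give $c$ to CUT and let $p$ be its next proposal.

### 3.1 Correctness and analysis

We first show how to search part of a layer for a deleted variable.

**Lemma 2** *Let $C$ be a layer, let $Y$ be an instance disjoint from $C$, and put $F(X)=\psi(Y\cup X)$ for $X\subseteq C$. Suppose that $Q\subseteq C\setminus J_C$ satisfies $F(Q)=0$ and $F(C\setminus Q)=1$. Then $O(\log^2n)$ membership queries suffice to find a variable of $D\cap Q$, or to establish that there is none.*

**PROOF.** For any $B\subseteq Q$ we can find, with $O(\log n)$ queries, a set $G\subseteq C\setminus Q$ and a variable $j\in J_C\setminus G$ such that
$$F(B\cup G)=0,\qquad F(B\cup G+j)=1. \tag{2}$$
To do so, let $G_1=C\setminus(Q\cup J_C)$. If $F(B\cup G_1)=0$, put $G_0=G_1$. Otherwise, as $F(B)=0$, binary search gives $G_0\subseteq G_1$ such that $B\cup G_0$ is negative and one more variable of $C$ makes it positive. In both cases $F(B\cup G_0\cup J_C)=1$: in the first because this set contains $C\setminus Q$, and in the second because $v(J_C)\ge2b$, where $b$ is the scale of $C$. A binary search over $J_C$ now gives (2).

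The variable $j$ in (2) is not deleted, and $w_j\le w_i$ for all $i\in Q$. Taking $B=\emptyset$, we get a test for a single variable: $i\in Q$ is deleted if and only if $F(G+i)=0$.

We maintain a set $Q'\subseteq Q$ that meets $D$ whenever $Q$ does, starting with $Q'=Q$. If $|Q'|$ is odd, we test one of its elements, and either return it or discard it. If $Q'$ is empty, we report that $D\cap Q=\emptyset$. Otherwise we sort $Q'$ by nondecreasing weight, and let $Q_1$ and $Q_2$ consist of the elements in odd and even positions. The differences within consecutive pairs sum to less than $b$, so
$$0\le w(Q_2)-w(Q_1)<b.$$
Find $G$ and $j$ as in (2) for $B=Q_2$, and ask for $F(Q_1\cup G+j)$. Replace $Q'$ by $Q_2$ if the answer is 1, and by $Q_1$ if it is 0.

If only $Q_2$ meets $D$, then $v(Q_2)\le w(Q_2)-b<v(Q_1)$, and the answer is 1. If only $Q_1$ meets $D$, then $v(Q_1)+v_j\le w(Q_1)\le v(Q_2)$, and the answer is 0. So the invariant is preserved. There are $O(\log n)$ halvings. □

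**Lemma 3** *Let $C$ be a layer. Each of the following procedures uses $O(\log^2n)$ membership queries, and either finds a deleted variable or removes only undeleted variables from $P_C$, with the stated result.*

a) INSPECT *is given a boundary pair whose pivot $j$ has $|v_j|\le\mu_C$. Afterwards $P_C$ is empty, or $Y^+$ is a low witness and $P_C$ is disjoint from both instances, or $Y^-$ is a high witness and $P_C$ is contained in both instances.*

b) RESOLVE *is given a low and a high witness for $C$, where $C$ is wide. Afterwards $P_C$ is empty.*

**PROOF.** Write $\mu=\mu_C$. We use (1) throughout.

a) We have $v(Y^+)-v(Y^-)\le\mu$ and $C\cap Y^-\subseteq C\cap Y^+$. The pivot is not deleted, so we remove it from the pool if it is there. Any subset of $C$ can be split into $O(1)$ pieces of $w$-weight at most $2\mu$.

Suppose $w(C\cap Y^-)\le12\mu$. Apply Lemma 2, with $Y=Y^-\setminus C$, to each piece $Q$ of $P_C\cap Y^-$. Here $F(Q)=0$ by monotonicity, and $F(C\setminus Q)=1$ because
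$$v(C\setminus Q)\ge13\mu\ge v(C\cap Y^-)+\mu .$$

Suppose $w(C\cap Y^+)\ge4\mu$. Apply Lemma 2, with $Y=Y^+\setminus C$, to each piece $Q$ of $P_C\setminus Y^+$. Here $F(C\setminus Q)=1$ by monotonicity, and $F(Q)=0$ because
$$v(Q)\le2\mu\le v(C\cap Y^+)-\mu .$$

If no deleted variable turns up, remove all searched pieces from the pool. At least one of the two suppositions holds. The three listed outcomes correspond to both holding, only the first holding, and only the second holding.

b) Choose $E\subseteq C$ with $7\mu\le w(E)\le8\mu$, so that $6\mu\le v(E)\le8\mu$. In both witnesses, replace the part inside $C$ by $E$. This part had $v$-weight below $4\mu$ in the low witness and above $11\mu$ in the high witness, so neither label changes. Binary search between the two new instances gives a boundary pair with $C\cap Y^-=C\cap Y^+=E$. Its pivot satisfies $|v_j|\le W\le\mu$. Now INSPECT applies, and both suppositions hold. □

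The next lemma shows that a round which is not productive gives CUT a valid cut.

**Lemma 4** *If a round is not productive and does not end the phase, then $c\cdot(p^*-p)\ge1/4$.*

**PROOF.** Let $q_C$, $P_C$ and $H$ refer to the start of the round, and let $P'_C$ be the pool at its end. Since $Y\subseteq U\cup A$,
$$v(Y)-\theta+\tfrac12-H_{p^*}(Y)=\sum_C\bigl(\Delta_C\,q_C(Y)-w(D\cap P_C\cap Y)\bigr). \tag{3}$$
We claim that each term on the right has absolute value at most $1/(4L)$.

First, every $P'_C$ is either contained in $Y$ or disjoint from it. If $C$ was inspected in Line 5, this follows from Lemma 3. If not, then $s=|U|$ or $w_j>\mu_C\ge2b$. In both cases Line 4 gave the same value to all variables of $C$.

If $P'_C$ is empty, then $\Delta_C=0$ and the term vanishes. Otherwise let $h=1$ if $P'_C\subseteq Y$, and $h=0$ if not. The term equals $\Delta_C(q_C(Y)-h)$.

If $C$ is narrow, then $|q_C(Y)-h|\le1-w(P'_C)/w(P_C)\le\varepsilon_b$. As $\Delta_C\le2db$, the claim follows.

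If $C$ is wide, then this round supplied a high witness if $h=1$, and a low witness if $h=0$. For $s<|U|$ this follows from Lemma 3, since every wide layer is inspected. For $s=|U|$ the witness is $Y$ itself. If $h=1$, the high witness was not the first, so $q_C\equiv1$. If $h=0$, no high witness has been stored, since RESOLVE would have emptied the pool, so $q_C\equiv0$. The term vanishes in both cases, and the claim is proved.

Suppose that $X$, and hence $Y$, is positive. By (3), $H_{p^*}(Y)\ge1/4$. The coefficient of a variable $i\in U$ in $H_{p^*}$ is $v_i$, or $w_i$, or $w_i(1-\Delta_C/w(P_C))$, so it is nonnegative. Therefore $H_{p^*}(X)\ge H_{p^*}(Y)\ge1/4$. On the other hand $H_p(X)<0$, because Line 2 changed neither $\psi(X)$ nor $H_p(X)$. If $X$ is negative, we get in the same way $H_{p^*}(X)\le H_{p^*}(Y)\le-1/4$ and $H_p(X)\ge0$. Since $H_p(X)$ is affine in $p$, the lemma follows. □

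It remains to count the rounds.

**Theorem 5** *Under deletions and additions,* REVISEWEIGHTED *identifies the target with $\tilde O(d^{3/2}\sqrt W+d^2)$ queries, in time polynomial in $n$ and $\log W$. Under additions alone, $O(d^2\log(nW))$ queries suffice.*

**PROOF.** Consider one phase. By Lemma 4 and Proposition 1, it has $O(dL\log(nW))$ rounds that are not productive. Each wide layer makes at most one round productive.

Let $C$ be a narrow layer of scale $b$. Each round that it makes productive removes a variable from its pool, so there are at most $|C|<16W/b$ such rounds. Each of them also multiplies $w(P_C)$, an integer below $16W$, by less than $1-\varepsilon_b$. So there are at most $1+\varepsilon_b^{-1}\ln(16W)=O(dL^2b)$ of them. The smaller of the two bounds is at most their geometric mean, which is $O(L\sqrt{dW})$.

Summing over layers and phases, the number of rounds is
$$O\bigl(d^{3/2}L^2\sqrt W+d^2L\log(nW)\bigr).$$
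A round uses one equivalence query and $O(L\log^2n)$ membership queries. A phase has at most $n$ productive rounds, which gives the time bound.

If there are no deletions, use no layers, take $S=A$, and omit Lines 4–7. Then $H_{p^*}(X)=v(X)-\theta+\frac12$ for $X\subseteq U\cup A$, and each phase uses $O(d\log(nW))$ queries. □

### 3.2 Reweightings

A reweighting can be too small for Lemma 2 to detect. We use symmetry instead.

**Theorem 6** *Under deletions, additions and reweightings, there is a randomized revision algorithm that always identifies the target, uses $\tilde O(d^2W)$ expected queries, and runs in expected time polynomial in $n$ and $W$.*

**PROOF.** We keep a set $S$, initially empty. In each phase, partition $[n]$ into *blocks*: the variables of $S$ are singletons, and the others are grouped by their initial weight. Run CUT for $T$ steps on hypotheses that have one weight for each block and a threshold. For a counterexample $X_s$, let $\sigma_s=1$ if it is positive and $\sigma_s=-1$ otherwise, and give CUT the vector
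$$c_s=\sigma_s\bigl((|X_s\cap B|)_{B\text{ a block}},\,-1\bigr).$$

Suppose that no hypothesis is correct. Since $c_s\cdot p_s\le0$, Proposition 1 shows that $\min_sc_s\cdot p<1/4$ for all $p\in[-R,R]^r$. By the minimax theorem there is a distribution $\lambda$ on the steps with $\sum_s\lambda_s\,c_s\cdot p<1/4$ for all such $p$. We find it by linear programming.

Draw $s$ from $\lambda$, and draw a uniformly random permutation $\pi$ of $[n]$ that preserves every block. Put
$$\xi=\sigma_s\bigl(v(\pi X_s)-\theta+\tfrac12\bigr).$$
Let $\bar p$ consist of the block averages of $v$, followed by $\theta-\frac12$. Then $\mathbb E\,\xi=\sum_s\lambda_s\,c_s\cdot\bar p<1/4$. If $\psi(\pi X_s)=\psi(X_s)$, then $\xi\ge1/2$. Moreover $\xi\ge1/2-2dW$ always, because $w(\pi X_s)=w(X_s)$ and $\|v-w\|_1\le2dW$. Hence $\psi(\pi X_s)\ne\psi(X_s)$ with probability greater than $1/(8dW)$.

We sample until this happens. The two instances are joined by a sequence of at most $n$ exchanges within blocks. Binary search along it finds variables $i,j$ in the same block with $v_i\ne v_j$. Both lie outside $S$, and $w_i=w_j$, so at least one of them is revised. Add both to $S$ and start a new phase.

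There are at most $d+1$ phases and at most $2W+2d+1$ blocks. Each phase uses $O((W+d)\log(nW)+dW)$ expected queries. □

If running time is disregarded, membership queries are not needed for this bound.

**Proposition 7** *Under deletions, additions and reweightings, $O(d^2W\log(nW))$ equivalence queries suffice.*

**PROOF.** Keep all candidate pairs $(v,\theta)$ that are consistent with the counterexamples so far. Initially there are $(nW)^{O(d)}$ of them. Put $E=2dW$, so that $|v(X)-w(X)|\le E$ for every candidate. Let $\theta_0$ be an integer median of the candidates' thresholds, and let $\theta'$ be the point of $[\theta_0-2E,\theta_0+2E]$ nearest to $\theta$. Our hypothesis accepts $X$ if the average of $v(X)-\theta'$ over the candidates is at least $-1/2$. This is a threshold function. It suffices to show that every counterexample eliminates a fraction at least $1/(8E)$ of the candidates.

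Let $X$ be a positive counterexample. If $w(X)<\theta_0-E$, all candidates with $\theta\ge\theta_0$ are eliminated. Otherwise every candidate has $v(X)\ge\theta_0-2E$, and so $v(X)-\theta'\ge-4E$. Thus a fraction at least $1/(8E)$ have $v(X)<\theta'$. For these $\theta'>\theta_0-2E$, hence $\theta\ge\theta'$, and they are eliminated.

Let $X$ be a negative counterexample. If $w(X)\ge\theta_0+E$, all candidates with $\theta\le\theta_0$ are eliminated. Otherwise every candidate has $v(X)<\theta_0+2E$. The integers $v(X)-\theta'+1$ are then at most $4E$, and their average is at least $1/2$. Thus a fraction at least $1/(8E)$ have $v(X)\ge\theta'$. For these $\theta'<\theta_0+2E$, hence $\theta\le\theta'$, and they are eliminated. □

## 4 Lower bounds and an open problem

We now show that the exponents of $W$ in Section 3 are optimal. In this section instances are written as vectors, and $|x|$ is the number of ones in $x$.

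**Lemma 8** *Let $\psi_1,\ldots,\psi_m$ be distinct functions, and let $g$ be a partial Boolean function that no threshold function extends. Suppose that at each point of the domain of $g$, at most $\rho$ of the $\psi_i$ differ from $g$. If an algorithm identifies each $\psi_i$ with probability at least $\eta$ using at most $T$ equivalence queries, then $T\ge(\eta m-1)/\rho$. If $g$ is total, the same holds when both query types are allowed.*

**PROOF.** For each threshold function $h$, fix a point where $g$ is defined and differs from $h$. The oracle answers EQ$(h)$ with this point whenever the target agrees with $g$ there. Fix the random bits, and consider the first $T$ queries of the run in which all answers follow $g$. For all but $\rho T$ of the targets this is the actual run, and its output is correct for at most one of them. So the success probability on a uniformly random target is at most $(\rho T+1)/m$. □

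By Markov's inequality, the lemma also gives an $\Omega(m/\rho)$ bound on the expected number of queries. To show that $g$ has no threshold extension we use symmetry. If $g$ is invariant under the permutations of some set of variables, then by averaging we may assume that an extension gives these variables equal weights.

The main construction uses $O(k)$ *control variables*. One equation with small coefficients confines them to a set of *states*, and the states satisfy a linear relation with exponentially large coefficients.

**Lemma 9** *Let $k\ge1$, $\Lambda=12\cdot2^k-6$ and $N=24k+18$. There are a set $Z\subseteq\{0,1\}^N$, a partition $Z=Z^+\cup Z^-$ and a state $z_0\in Z^-$ with the following properties.*

a) *$Z=\{z:e(z)=0\}$ for an affine function $e$ with integer coefficients of absolute value $(k+1)^{O(1)}$.*

b) *There are positive integers $\lambda_z$, with $\lambda_{z_0}=1$, that sum to $\Lambda$ over each of $Z^+$ and $Z^-$, and satisfy $\sum_{Z^+}\lambda_zz=\sum_{Z^-}\lambda_zz$.*

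c) *There is a linear function $\chi$ with integer coefficients of absolute value $O(\Lambda)$ that equals $1$ on $Z^+$, $0$ on $Z^-\setminus\{z_0\}$, and $\Lambda$ at $z_0$.*

**PROOF.** We use the following $3k+2$ triples $\tau=(\tau_0,\tau_1,\tau_2)$, each with a coefficient $\kappa_\tau$:

- $(0,0,0)$, with coefficient $(-2)^k$;
- for $0\le\ell<k$, the three arrangements of $(\ell,\ell,\ell+1)$, each with coefficient $(-2)^{k-1-\ell}$;
- $(k,k,k)$, with coefficient $-1$.

For every position $i\in\mathbb Z_3$ and every $0\le\ell\le k$,
$$\sum_{\tau:\,\tau_i=\ell}\kappa_\tau=0. \tag{4}$$
Indeed, the sum is $2(-2)^{k-1-\ell}+(-2)^{k-\ell}$ for $\ell<k$, and $1-1$ for $\ell=k$.

The $N$ variables are $\alpha_{\ell,i,\sigma}$, $\beta_{\tau,i}$ and $\gamma_{\tau,i}$, where $0\le\ell\le k$, $i\in\mathbb Z_3$ and $\sigma\in\{0,1\}$. Each triple has six states. The state $z(\tau,i,\sigma)$ has exactly three ones, at
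$$\alpha_{\tau_i,i,\sigma},\qquad\beta_{\tau,i},\qquad\gamma_{\tau,i+\sigma}.$$
It belongs to $Z^+$ or $Z^-$ according to the sign of $(-1)^\sigma\kappa_\tau$, and its multiplicity is $\lambda=|\kappa_\tau|$. Let $z_0=z((k,k,k),0,0)$.

a) Three linear equations say that exactly one variable of each kind is on. The variables $\alpha_{\ell,i,\sigma},\beta_{\tau,i'},\gamma_{\tau',i''}$ then form a state if and only if
$$i=i',\qquad \ell=\tau_{i'},\qquad \tau=\tau',\qquad i+\sigma=i''\ \text{ in }\mathbb Z_3.$$
Number the triples and the residues. Each condition then equates a number of size $O(k)$ attached to one chosen variable with a number attached to another, so it is a linear equation in $z$. Thus $Z$ is defined by seven equations $e_0=\cdots=e_6=0$ with integer coefficients $O(k)$. Choose an integer $K=O(k^2)$ that exceeds every $|e_j(z)|$, and put $e=\sum_jK^je_j$. If $j$ is least with $e_j(z)\ne0$, then $e(z)$ is not divisible by $K^{j+1}$. So $e$ vanishes exactly on $Z$.

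b) Each triple has three states on each side, so each side has total multiplicity
$$3\sum_\tau|\kappa_\tau|=3\bigl(2^k+3(2^k-1)+1\bigr)=\Lambda .$$
Each $\beta$ or $\gamma$ variable occurs in two states, which have the same triple and different values of $\sigma$. Its contributions to the two sides are therefore equal. For the $\alpha$ variables the same follows from (4).

c) Give $\alpha_{\ell,i,1}$ the coefficient $0$, and give $\alpha_{\ell,i,0}$ the coefficient
$$\omega_\ell=(-1)^{k-\ell}(2^{\ell+2}-3).$$
Fix $\tau$. Its six $\beta$ and $\gamma$ variables occur in no other triple's states. They are the vertices of a 6-cycle whose edges are the states of $\tau$, with $\sigma$ alternating along the cycle. The required values of $\chi$ prescribe the sum of the two coefficients on each edge. Set one coefficient to 0 and solve along five edges. This gives integers of size $O(\Lambda)$. The sixth equation holds if and only if
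$$\omega_{\tau_0}+\omega_{\tau_1}+\omega_{\tau_2}=\sum_{i,\sigma}(-1)^\sigma\cdot\bigl(\text{required value at }z(\tau,i,\sigma)\bigr).$$
The right side is $\Lambda-3$ for $\tau=(k,k,k)$, and $3\operatorname{sgn}\kappa_\tau$ for the other triples. The left side agrees with it, since
$$3\omega_0=3(-1)^k,\qquad2\omega_\ell+\omega_{\ell+1}=3(-1)^{k-1-\ell},\qquad3\omega_k=\Lambda-3.\qquad\square$$

**Theorem 10** *Revision after a single deletion requires $\Omega(\min\{n,\sqrt W/\log^{O(1)}W\})$ membership and equivalence queries, even for randomized algorithms. For infinitely many $n$ there is an initial function with weights at most $n^2\log^{O(1)}n$ for which deterministic algorithms need $n-O(\log n)$ queries.*

**PROOF.** Take the control variables $z$ of Lemma 9, and $m=\Lambda+1$ further variables $x_1,\ldots,x_m$. Let
$$\varphi(z,x)=\bigl[\,M\,e(z)+\Lambda|x|-(\Lambda-1)\chi(z)\ge1\,\bigr],$$
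where the integer $M=O(k\Lambda^2)$ is large enough for the first term to decide the inequality whenever $e(z)\ne0$. Let $\psi_i$ be obtained by deleting $x_i$.

For $z\notin Z$ we have $\psi_i(z,x)=[e(z)>0]$. For $z\in Z$, the function $\psi_i$ compares $\Lambda(|x|-x_i)$ with $1+(\Lambda-1)\chi(z)$. This number is $1$ or $\Lambda$ if $z\ne z_0$, and $\Lambda(\Lambda-1)+1$ if $z=z_0$. So $\psi_i$ is the AND of the $\Lambda$ remaining $x$-variables in the state $z_0$, and their OR in every other state. In particular, the $\psi_i$ are distinct.

Define $g(z,x)$ to be $[e(z)>0]$ outside $Z$, the AND of all $m$ variables in the state $z_0$, and their OR in every other state. The function $\psi_i$ can differ from $g$ only if $x_i$ is the only one or the only zero of $x$. Thus at each point at most one $\psi_i$ differs from $g$.

Suppose that $g$ is a threshold function. By symmetry, $g=[a|x|+h(z)\ge0]$ with $h$ affine. The points with $z\in Z^+$ and $|x|=1$ are positive. Summing with multiplicities $\lambda_z$ gives
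$$a\Lambda+\sum_{Z^+}\lambda_zh(z)\ge0 .$$
The points with $z\in Z^-\setminus\{z_0\}$ and $|x|=0$ are negative, and so are those with $z=z_0$ and $|x|=\Lambda$. Since $\lambda_{z_0}=1$,
$$a\Lambda+\sum_{Z^-}\lambda_zh(z)<0 .$$
The left sides are equal by Lemma 9 b), a contradiction.

By Lemma 8, deterministic algorithms need $m-1$ queries, and randomized ones need $\Omega(m)$. The construction has $m+O(\log m)$ variables and weights at most $m^2\log^{O(1)}m$. For given $n$ and $W$, take the largest $k$ that fits, and pad with variables of weight zero. □

**Theorem 11** *Revision after a single reweighting requires $\Omega(\min\{n,W/\log^{O(1)}W\})$ membership and equivalence queries, even for randomized algorithms.*

**PROOF.** On the same variables let
$$\varphi(z,x)=\bigl[\,M\,e(z)+|x|-2\chi(z)\ge1\,\bigr].$$
Let $\psi_i$ be obtained by raising the weight of $x_i$ from $1$ to $\Lambda+1$. Choose $M=O(k\Lambda)$ so that $\psi_i=[e(z)>0]$ outside $Z$. On $Z$ we have $\psi_i=[\,|x|+\Lambda x_i\ge1+2\chi(z)\,]$.

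Define $g$ to be $[e(z)>0]$ outside $Z$, $[|x|\ge3]$ on $Z^+$, $[|x|\ge1]$ on $Z^-\setminus\{z_0\}$, and $[|x|=m]$ at $z_0$. Then $\psi_i$ differs from $g$ exactly when $z\in Z^+$, $|x|\le2$ and $x_i=1$. So the $\psi_i$ are distinct, and at most two of them differ from $g$ at any point.

Suppose that $g=[a|x|+h(z)\ge0]$ with $h$ affine. The negative points with $z\in Z^+$ and $|x|=2$ give
$$2a\Lambda+\sum_{Z^+}\lambda_zh(z)<0.$$
The positive points with $|x|=1$ on $Z^-\setminus\{z_0\}$, and with $|x|=\Lambda+1$ at $z_0$, give
$$2a\Lambda+\sum_{Z^-}\lambda_zh(z)\ge0.$$
This again contradicts Lemma 9 b). Lemma 8 now gives the bound $\Omega(m)$, and the weights are at most $m\log^{O(1)}m$. □

In both theorems only control variables can have negative weights, and these are never revised. After complementing them, all weights are nonnegative, and the targets still have the same threshold as the initial function.

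The remaining entries of the table need no control variables.

**Proposition 12** *With equivalence queries alone, revision after a single addition requires $\Omega(\min\{n,W\})$ queries, and so does revision after a single deletion.*

**PROOF.** Let $m=\min\{W,\lfloor n/3\rfloor\}$; we may assume $m\ge2$. Let $x$ and $y$ have $m$ variables each, and let $u$ have $m-1$ variables.

For additions, take $\varphi=[|y|\ge m]$ and $\psi_i=[|y|+mx_i\ge m]$. Let $g=1$ where $(|y|,|x|)$ is $(m,0)$ or $(0,m)$, and $g=0$ where it is $(m-1,1)$. The last pair is a convex combination of the first two.

For deletions, take $\varphi=[|y|+m|u|+m|x|\ge m^2]$, and obtain $\psi_i$ by deleting $x_i$. Let $g=0$ where $(|y|,|u|,|x|)$ is $(m-1,m-1,0)$ or $(m-1,0,m)$. Let $g=1$ where it is $(m,m-2,1)$ or $(0,m-1,1)$. With coefficients $1-1/m$ and $1/m$, the two negative triples and the two positive triples have the same convex combination.

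In both cases, by symmetry, no threshold function extends $g$. On the domain of $g$, the function $\psi_i$ differs from $g$ only if $x_i$ is the only one of $x$. Lemma 8 applies with $\rho=1$. □

One intermediate model remains open. Suppose that a revision may move a weight toward zero by any amount, but may not increase its absolute value or reverse its sign. Theorems 6 and 10 place the exponent of $W$ for this model between $1/2$ and $1$, and it would be interesting to determine it.

## A Appendix: The smallest case of the construction

For $k=1$, Lemma 9 has 42 control variables and 30 states, with $\Lambda=18$, $\omega_0=-1$ and $\omega_1=5$.

| Triple $\tau$ | $\kappa_\tau$ | $\omega_{\tau_0}+\omega_{\tau_1}+\omega_{\tau_2}$ | $\chi$ for $\sigma=0$ | $\chi$ for $\sigma=1$ |
|---|---|---|---|---|
| $000$ | $-2$ | $-3$ | $0,0,0$ | $1,1,1$ |
| $100,\ 010,\ 001$ | $1$ | $3$ | $1,1,1$ | $0,0,0$ |
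| $111$ | $-1$ | $15$ | $18,0,0$ | $1,1,1$ |

The initial function of Theorem 10 is $[Me(z)+18|x|-17\chi(z)\ge1]$, with 19 variables $x_i$. After one deletion, the remaining $x$-variables must supply weight 1 or 18 in 29 of the states, and weight 307 in $z_0$. So the target is an OR of 18 variables in 29 states and their AND in one.

The adversary answers according to the same rule applied to all 19 variables. That rule is no longer a threshold function, so every hypothesis has a counterexample. Each answer excludes at most one of the 19 possible deletions.
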